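\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\def\RR{\mathbb R}
\def\DD{\mathbb D}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\cX{\mathcal X}
\def\calN{\mathcal N}
\def\calD{\mathcal D}
\def\MM{\mathfrak M}
\def\ri{{\rm i}}
\def\id{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\title{Minimax Analysis of Treatment Effect Estimation with Independent
Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
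\maketitle

\begin{abstract}
We study how well the coefficient of a partially linear model can be estimated
from $n$ observations and black-box regression estimates of accuracy $\eps$,
when the treatment noise is independent of the covariates and non-Gaussian.
Estimators that improve on double machine learning were known for light-tailed
noise, but the minimax error was not. We consider all noise laws of bounded
scale at a fixed distance from the normal family, with no moment condition.
For $\eps\le 1/\log n$, measured in a sufficiently strong $L^s$ norm, we show
that the minimax error is
$$\min_{k\ge1}\Big\{\eps^k+n^{-1/2}\exp\big(e^{\Theta(\sqrt k)}\big)\Big\}.$$
It is attained by a ridge regression in the Fourier domain which knows neither
$\eps$ nor the noise law. Consequently the rate $n^{-1/2}$ is attainable if and
only if $\eps$ decays at least like some power of $n$, and the highest useful
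order of debiasing is $\Theta((\log\log n)^2)$. The analysis rests on a
stability estimate for the theorem of Marcinkiewicz on characteristic functions,
with the optimal dependence on the degree.
\end{abstract}

\section{Introduction}

Debiased machine learning is a standard way to estimate a causal parameter when
the confounding has to be learned by a flexible regression method. Its prototype
is the estimator of Robinson \cite{Rob} for the partially linear model. Double
machine learning \cite{DML} turns regression estimates of accuracy $\eps$ into
an estimate of the treatment effect with error $O(\eps^2+n^{-1/2})$, so the
parametric rate is reached when $\eps\le n^{-1/4}$. The structure-agnostic
framework of \cite{BKW} asks for the best possible error when only the accuracy
of the regression estimates is constrained. First-order debiasing is optimal in
this sense for a wide class of functionals \cite{BKW,JS}. For recent work on
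black-box learners in the general partially linear model, see
\cite{GYCF,Gu,HS}.

The subject of this paper is a known exception to that optimality. Mackey,
Syrgkanis and Zadik \cite{MSZ} found second-order orthogonal moments for
non-Gaussian treatment noise. Jin, Mackey and Syrgkanis \cite{JMS} proved that
double machine learning is essentially optimal for Gaussian noise. For
sub-Gaussian noise which is independent of the covariates and has a nonzero
cumulant of order $k+1$, they obtained the error $O(\eps^k+n^{-1/2})$. These
results leave open what non-Gaussianity by itself is worth. Is every order $k$
available for every non-Gaussian law, including laws with no cumulants? How much
variance must be paid for order $k$? Can the dependence on $\eps$ be removed
altogether? To our knowledge, no lower bound beyond $n^{-1/2}$ has been
published for the treatment effect under independent non-Gaussian noise. We
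answer the three questions by proving upper and lower bounds of the same form.

The data are $n$ independent copies $(X_i,T_i,Y_i)$ of a covariate $X$ in a
Euclidean cube $\cX$, a real treatment $T$ and a real outcome $Y$, which satisfy
\begin{equation}\label{model}
T=g(X)+\eta,\qquad Y=\theta T+f(X)+\xi,\qquad \bE(\xi\,|\,X,T)=0,
\end{equation}
with $\eta$ independent of $X$. The target is $\theta$. Put $q=\theta g+f$. If
$\eta$ has mean zero, then $g$ and $q$ are the regression functions of $T$ and
$Y$ on $X$. In general $g$ is determined up to a constant, and any version may
be used. We are given estimates $\hat g$ and $\hat q$ trained on separate data,
and we treat them as fixed functions.

Consider the residuals $R=T-\hat g(X)$ and $W=Y-\hat q(X)$. With
$U=(g-\hat g)(X)$ and $V=(q-\hat q)(X)-\theta U$ we have $R=\eta+U$ and
$W=\theta R+V+\xi$. Let $\phi$ be the characteristic function of $\eta$. By
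independence,
\begin{equation}\label{factor}
\bE e^{\ri xR}=\phi(x)\,\bE e^{\ri xU},\qquad
\bE\big[(W-\theta R)e^{\ri xR}\big]=\phi(x)\,\bE\big[Ve^{\ri xU}\big].
\end{equation}
The first factorization was used in \cite{FHWZ} to analyze entropy minimization
for regression with independent noise. The use of such identities to identify a
slope under non-normality is classical \cite{Rei}. The unknown $\phi$ cancels
from the ratio of the two expressions in \eqref{factor}. If $|U|\le\eps$, this
ratio is a bounded analytic function on a disc of radius comparable to $1/\eps$,
however irregular $f$ and $g$ may be. We fit it together with $\theta$.

For $\rho\ge1$, $\vartheta\in\RR$ and a complex polynomial $h(z)=\sum_jh_jz^j$
of degree at most $\lceil\log n\rceil$, let
$$J_\rho(\vartheta,h)=\frac n2\int_{-1}^1\Big|\frac1n\sum_{i=1}^n
\big(W_i-\vartheta R_i-h(x)\big)e^{\ri xR_i}\Big|^2dx+\sum_j\rho^{2j}|h_j|^2 .$$
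Fix a failure probability $0<\gamma\le\frac14$. Let $\hat\rho$ be the largest
power of two in $[1,n]$ with $\min J_{\hat\rho}\le340/\gamma$, and let
$\hat\rho=1$ if there is none. Our estimator is given by
\begin{equation}\label{estimator}
(\hat\theta,\hat h)=\arg\min J_{\hat\rho},
\end{equation}
where the minimizer of least norm is taken. Computing it requires $O(\log n)$
ridge regressions with $O(\log n)$ unknowns each. We compare it with the
following benchmark.

\begin{definition}
The {\bf minimax error} $\MM$ of a class of models \eqref{model} is the infimum
of all $r$ for which some estimator $\tilde\theta$ satisfies
$\bP(|\tilde\theta-\theta|>r)\le\gamma$ for every model in the class.
\end{definition}

The theorems in Section 2 make two contributions. (i) We determine the minimax
error under independent non-Gaussian noise, up to constant factors and the value
of an absolute constant in an exponent. Every order $k$ of debiasing is
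available for every non-Gaussian law, and in the worst case its price is doubly
exponential in $\sqrt k$. (ii) We determine, with the same precision, how close
the characteristic function of a non-Gaussian law can be to the exponential of a
polynomial of degree $k$. This explains the form of the statistical rate.

\section{Main results}

This section contains the statements, and the later sections contain the proofs.
We first specify the noise laws and the models.

For a law $P$ on $\RR$, let $\phi_P$ be its characteristic function. Let $d(P)$
be the L\'evy distance from $P$ to the family of normal laws, with point masses
counted as normal. This family is weakly closed, so $d(P)>0$ for every $P$
outside it.

\begin{definition}
For $\delta,L>0$, the {\bf noise class} $\calN(\delta,L)$ consists of all laws
$P$ with $d(P)\ge\delta$ and $P([-L,L])\ge\frac34$.
\end{definition}

The second condition only fixes a unit of measurement. Every non-Gaussian law
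lies in some $\calN(\delta,L)$.

\begin{definition}
Let $s\in\{2,3,\dots,\infty\}$. A model \eqref{model} is {\bf admissible} if
\begin{enumerate}
\item the law of $\eta$ belongs to $\calN(\delta,L)$;
\item $|\theta|\le1$ and $\bE\xi^2\le1$;
\item $\|(g-\hat g)(X)\|_{s}\le\eps$ and $\|(q-\hat q)(X)\|_{s}\le\eps'$.
\end{enumerate}
\end{definition}

From now on $\MM$ is the minimax error of the admissible models, and we assume
\begin{equation}\label{standing}
0<\eps\le\frac1{\log n},\qquad \eps\le\eps'\le1,\qquad
\eps'\eps^{s-1}\le n^{-1/2}.
\end{equation}
The last condition is void for $s=\infty$. It asks for a norm as strong as the
order of bias to be removed, as is also done in \cite{JMS}. The value $\eps'=1$
is allowed, so $\hat q$ need not be consistent. For $a>0$ define
$$\Phi_a(n,\eps)=\min_{k=1,2,\dots}
\Big\{\eps^k+\frac{\exp(e^{a\sqrt k})}{\sqrt n}\Big\}.$$
The first result bounds the error of our estimator.

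\begin{theorem}\label{thm:upper}
There are an absolute constant $b$, and constants $C,n_0$ depending only on
$\delta,L,\gamma$, such that for $n\ge n_0$ and every admissible model the
estimator \eqref{estimator} satisfies
$$|\hat\theta-\theta|\le C\,\Phi_b(n,\eps)$$
with probability at least $1-\gamma$.
\end{theorem}

The estimator uses none of $\eps,\eps',s,\delta,L$. The second result shows that
the form of this bound cannot be improved. Let $P_0$ be the law of $G+N_+-N_-$,
where the three variables are independent, $G$ is standard normal and $N_\pm$
are Poisson with mean $\frac12$. Let $p_0$ be its density and
$\delta_0=d(P_0)/2$.

\begin{theorem}\label{thm:lower}
Let $\delta\le\delta_0$, $L\ge3$ and $a=\frac1{70}$. There are absolute
constants $c>0$ and $n_0$ such that for $n\ge n_0$,
$$\MM\ge c\,\Phi_a(n,\eps).$$
This holds even if $X$ is uniform, $Y-\hat q(X)\in\{-1,1\}$, both regression
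errors are uniformly bounded by $\eps$, and the noise law is known to the
estimator. That law depends on $n$ and $\eps$, is symmetric, and has a density
bounded by $2p_0$.
\end{theorem}

The two theorems locate the thresholds which take the place of $n^{-1/4}$.

\begin{corollary}\label{cor}
Fix $\delta\le\delta_0$, $L\ge3$ and $\gamma$, and let $n\to\infty$ under
\eqref{standing}.
\begin{enumerate}
\item $\MM=O(n^{-1/2})$ if and only if $\eps=O(n^{-\beta})$ for some $\beta>0$.
\item If $\eps=n^{-1/\kappa}$ with $\kappa$ fixed, then the lower and upper
limits of $\sqrt n\,\MM$ are both $\exp(e^{\Theta(\sqrt\kappa)})$ as
$\kappa\to\infty$.
\item In all cases,
$$\log(1/\MM)\asymp\min\big\{\log n,\ (\log\log n)^2\log(1/\eps)\big\}.$$
In particular, $\MM$ decays at least like a power of $n$ if and only if
$\eps\le n^{-\beta/(\log\log n)^2}$ for some $\beta>0$ and all large $n$.
\end{enumerate}
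\end{corollary}

\begin{example}
Cauchy, Student, Laplace, Poisson and non-Gaussian stable noise are covered by
Theorem \ref{thm:upper}. None of them is sub-Gaussian, and the first has no
mean. For each of them the rate $n^{-1/2}$ is attained under an arbitrarily slow
polynomial rate for $\hat g$.
\end{example}

\begin{example}
Consider the centered laws with a given sub-Gaussian constant and a cumulant of
a given order, at least three, bounded away from zero, as in \cite{JMS}. They
form a weakly compact set with no normal member, and so they lie in one class
$\calN(\delta,L)$. Theorem \ref{thm:upper} gives all orders of debiasing on this
set, whichever cumulant is the nonzero one.
\end{example}

We point out the limits of these results. The constants $a$ and $b$ differ, and
the dependence on $\delta$ comes from compactness. We do not treat accuracies or
norms outside \eqref{standing}. The lower bound is a worst case over
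$\calN(\delta,L)$. The laws in its proof are uniformly sub-exponential but not
uniformly sub-Gaussian, and smaller noise classes may admit better rates.

The last two results concern characteristic functions. Marcinkiewicz \cite{Mar}
proved that if $\phi_P=e^Q$ for a polynomial $Q$, then $P$ is normal. We need to
know how accurately this equation can hold for a non-Gaussian law as the degree
grows. Write $\DD_r$ for the closed complex disc $\{|z|\le r\}$.

\begin{theorem}\label{thm:stab}
There is an absolute constant $b_0$, and for each $\delta>0$ an integer
$k_0(\delta)$, such that the following holds for $k\ge k_0(\delta)$. Let $Q$ be
an entire function with $Q(0)=0$ and $|Q|\le3$ on $[-1,1]$. Suppose that
$|Q-\Pi|\le1$ on $\DD_{k^3}$ for a polynomial $\Pi$ of degree at most $k$. Then
every law $P$ with $d(P)\ge\delta$ satisfies
$$\max_{[-1,1]}|\phi_P-e^Q|>\exp\big(-e^{b_0\sqrt k}\big).$$
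\end{theorem}

\begin{theorem}\label{thm:sharp}
For every large $k$ there are a law $P\in\calN(\delta_0,3)$ and a polynomial $Q$
of degree at most $k$, with $Q(0)=0$ and $|Q|\le1$ on $[-1,1]$, such that
$$\max_{[-1,1]}|\phi_P-e^Q|\le\exp\big(-e^{\sqrt k/18}\big).$$
\end{theorem}

Stability in the theorem of Marcinkiewicz for a fixed degree was studied in
\cite{Gol}. The quantitative versions in \cite{MS,DGTT,EF} assume that $\phi_P$
itself is analytic and free of zeros in a large complex region. Theorem
\ref{thm:stab} assumes only an approximate identity on a real interval, so $P$
may have no moments or may be an empirical law. We have not seen the optimal
dependence on the degree in the literature.

\section{Stability of the Marcinkiewicz theorem}

This section proves Theorem \ref{thm:stab}. For an entire function $Q$ with
$Q(0)=0$, put
$$M(r)=\max_{\DD_r}|Q|,\qquad \alpha(r)=\log(3+M(r)),\qquad
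\Delta(r)=\alpha(2r)-\alpha(r).$$
By the three circles theorem, $\alpha$ is a convex function of $\log r$. Hence
both $\alpha$ and $\Delta$ are nondecreasing.

We use three classical inequalities. Bernstein's inequality says that a
polynomial of degree at most $k$ which is bounded by $1$ on $[-1,1]$ is bounded
at a complex point $z$ by
\begin{equation}\label{bern}
\big(|z|+\sqrt{1+|z|^2}\big)^k\le e^{k|z|}.
\end{equation}
Next let $H$ be holomorphic near $\DD_{t}$. If $H(0)=0$ and $\re H\le A$ on
$\DD_t$, the Borel--Carath\'eodory inequality gives
\begin{equation}\label{BC}
|H(z)|\le\frac{2|z|}{t-|z|}\,A,\qquad |z|<t.
\end{equation}
If $\log|H|\le u$ on $[-t,t]$ and $\log|H|\le v$ on $\DD_t$, where $u\le v$, the
two constants theorem gives
\begin{equation}\label{two}
\log|H(z)|\le u+\frac{4|z|}{3t}(v-u),\qquad |z|\le t.
\end{equation}
Indeed, the harmonic measure of the arc of a half disc is at most
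$\frac4\pi\arctan(|z|/t)$. Recall also that $\artanh$ maps the open unit disc
conformally onto the strip $|\im z|<\pi/4$, and that
$|\artanh\zeta|\le\artanh|\zeta|$.

An entire characteristic function satisfies the ridge inequality
$|\phi(x+\ri y)|\le\phi(\ri y)$. The first lemma restricts the growth of an
exponent with such a property. It is a variant of the growth estimates in
\cite{MS,DGTT,EF}, and we prove the form that we need.

\begin{lemma}\label{lem:ridge}
There is an absolute constant $C_1\ge1$ such that, if
\begin{equation}\label{ridge}
\re Q(z)\le M(|\im z|)+1\qquad\hbox{for all } z\in\DD_{r_1},
\end{equation}
then $\Delta(r)\le C_1\big(1+\alpha(r_1)\sqrt{r/r_1}\big)$ for $0<r\le r_1/2$.
\end{lemma}

\begin{proof}
Let $\lambda=2^{10}$ and suppose first that $2\lambda r\le r_1$. Put
$\omega(\zeta)=\frac{4r}\pi\artanh\zeta$, $t_1=\tanh(\pi\lambda/4)$ and
$t_2=\tanh(\pi\lambda/2)$. The set $\omega(\DD_{t_2})$ lies in $\DD_{r_1}$ and
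in the strip $|\im z|<r$. Thus $\re Q\circ\omega\le M(r)+1$ on $\DD_{t_2}$.
Since $\omega([-t_1,t_1])=[-\lambda r,\lambda r]$, inequality \eqref{BC} gives
$\log|Q|\le\alpha(r)+C$ on this interval, with an absolute constant $C\ge0$.

Apply \eqref{two} on $\DD_{\lambda r}$ with $u=\alpha(r)+C$ and
$v=\alpha(\lambda r)+C$. We obtain
$$\log M(2r)\le\alpha(r)+C+\frac3\lambda\big(\alpha(\lambda r)-\alpha(r)\big).$$
The right side is at least $\log3$, so $\alpha(2r)$ exceeds it by at most
$\log2$. Also $\alpha(\lambda r)-\alpha(r)\le10\Delta(\lambda r)$ and
$30/\lambda\le\lambda^{-1/2}$. Hence
$$\Delta(r)\le C+1+\lambda^{-1/2}\Delta(\lambda r).$$
For any $r\le r_1/2$, let $j\ge0$ be the largest integer with
$\lambda^jr\le r_1/2$. Iteration gives
$\Delta(r)\le2(C+1)+\lambda^{-j/2}\alpha(r_1)$, and
$\lambda^{-j/2}\le\sqrt{2\lambda r/r_1}$.
\end{proof}

For the rest of this section, fix $b_0\ge10$ and put $\ell=b_0\sqrt k$. Let $Q$
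be as in Theorem \ref{thm:stab}, and let $P$ be any law with
\begin{equation}\label{close}
|\phi_P-e^Q|\le\exp(-e^\ell)\qquad\hbox{on }[-1,1].
\end{equation}
All statements are for $k$ larger than a constant depending only on $b_0$. Since
$|\Pi|\le4$ on $[-1,1]$, inequality \eqref{bern} gives
\begin{equation}\label{apriori}
\alpha(1/k)\le3,\qquad \alpha(k^3)\le k^2.
\end{equation}
Call a radius $r$ \emph{good} if $1/k\le r\le k^2$ and $\alpha(r)\le\ell/4$. At
a good radius, $P$ has exponential moments once a very small mass is discarded.

\begin{lemma}\label{lem:trunc}
If $r$ is good, there is a bounded interval $I$ such that the entire function
$\tilde\phi(z)=\int_Ie^{\ri zt}dP(t)$ satisfies
$$|\tilde\phi-e^Q|\le\exp(-e^{0.8\ell})\ \hbox{ on }[-1,1],\qquad
|\tilde\phi(z)|\le11e^{M(r)}\ \hbox{ for }|\im z|\le r/16.$$
\end{lemma}

The proof is a computation with finite differences, given in the appendix. The
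next step is the main one. It carries the approximation from $[-1,1]$ into a
long thin region, where $e^Q$ inherits the bound on $\tilde\phi$.

\begin{proposition}\label{prop:cont}
Let $r$ be good. Then
\begin{enumerate}
\item inequality \eqref{ridge} holds with $r_1=r/32$;
\item $\alpha(\lambda r)\le\alpha(r)+33\lambda\sqrt k$ for $1\le\lambda\le k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\sigma=e^{-\sqrt k}$, $\nu=\sigma/k^2$ and
$\omega(\zeta)=\frac r{4\pi}\artanh\zeta$. Then $|\im\omega|<r/16$ and
$\omega(\DD_{1-\sigma})\subset\DD_{k^3}$. Define
$$\beta(t)=\log\Big(3+\max_{\DD_t}|Q\circ\omega|\Big),\qquad 0\le t\le1-\sigma.$$
This function is continuous and convex in $\log t$, and $0\le\beta\le k^2$ by
\eqref{apriori}. Since $\log\frac{1-\sigma}{1-2\sigma}\ge\sigma$, its slope with
respect to $\log t$ is at most $k^2/\sigma=1/\nu$ for $t\le1-2\sigma$. Therefore
\begin{equation}\label{lip}
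\beta(t)\le\beta(te^{-2\nu})+2,\qquad 0<t\le1-2\sigma.
\end{equation}

Suppose that $0<t\le1-2\sigma$ and $\beta(t)\le\ell/2$. Consider
$H=(e^Q-\tilde\phi)\circ\omega$. By Lemma \ref{lem:trunc} we have
$\log|H|\le2e^{\ell/2}$ on $\DD_t$. The map $\omega$ sends $[-t/k^2,t/k^2]$ into
$[-1,1]$, so $\log|H|\le-e^{0.8\ell}$ on that segment. By \eqref{two},
$\log|H|\le2e^{\ell/2}-\frac13e^{0.8\ell}$ on $\DD_{t/(2k^2)}$. The three
circles theorem now gives
\begin{equation}\label{Hsmall}
\log|H|\le2e^{\ell/2}-\frac{\nu e^{0.8\ell}}{3\log(2k^2)}\le-1
\qquad\hbox{on }\DD_{te^{-\nu}},
\end{equation}
because $\nu\ge e^{-0.1\ell}/k^2$. On this disc, therefore,
$\re Q\circ\omega\le\log(11e^{M(r)}+1)\le M(r)+3$. By \eqref{BC},
$|Q\circ\omega|\le2(M(r)+3)/\nu$ on $\DD_{te^{-2\nu}}$. Together with
\eqref{lip} this yields
\begin{equation}\label{boot}
\beta(t)\le\alpha(r)+\log(3/\nu)+2\le\alpha(r)+2\sqrt k\le0.45\,\ell.
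\end{equation}
Thus $\beta$ takes no value in $(0.45\ell,0.5\ell]$ on $[0,1-2\sigma]$. As
$\beta(0)=\log3$, continuity shows that \eqref{Hsmall} and \eqref{boot} hold for
$t=1-2\sigma$.

For $|z|\le r/32$ we have $|\tanh(4\pi z/r)|\le\tan(\pi/8)<\frac12$, so
$\DD_{r/32}\subset\omega(\DD_{1/2})$. If $z=x+\ri y$ lies in $\DD_{r/32}$, then
\eqref{Hsmall} gives
$$|e^{Q(z)}|\le|\tilde\phi(z)|+\tfrac12\le\tilde\phi(\ri y)+\tfrac12
\le|e^{Q(\ri y)}|+1\le2e^{M(|y|)}.$$
This proves (i).

Finally, $\omega(1-2\sigma)\ge r\sqrt k/30$. By \eqref{boot},
$|\Pi(x)|\le e^{\alpha(r)+2\sqrt k}$ for real $|x|\le r\sqrt k/30$. Rescaling
\eqref{bern}, we get $|\Pi|\le e^{\alpha(r)+2\sqrt k+30\lambda\sqrt k}$ on
$\DD_{\lambda r}$. Since $|Q-\Pi|\le1$ there, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $\Lambda=32(16C_1)^2$ and $b_0=300\Lambda$. The radius $1/k$ is good by
\eqref{apriori}. Let $r_*$ be the largest good radius and $r_1=r_*/32$. By
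Proposition \ref{prop:cont} (i) and Lemma \ref{lem:ridge},
\begin{equation}\label{doubling}
\Delta(r)\le C_1\Big(1+\frac\ell4\sqrt{r/r_1}\Big),\qquad 0<r\le r_1/2.
\end{equation}
For $1/k\le r\le r_1$, sum this over the radii $r/2,r/4,\dots$ until one of them
is at most $1/k$. The result is
$$\alpha(r)\le3+C_1(3\log_2k+1)+C_1\ell\sqrt{r/r_1}.$$
Hence $r=\max\{r_*/\Lambda,1/k\}$ satisfies $\alpha(r)\le\ell/8$. Proposition
\ref{prop:cont} (ii) then gives
$$\alpha(r_*)\le\alpha(\Lambda r)\le\ell/8+33\Lambda\sqrt k<\ell/4.$$
By the maximality of $r_*$ and the continuity of $\alpha$, we must have
$r_*=k^2$.

Now \eqref{doubling} shows that $\Delta(r)\le2C_1$ for $r\le\sqrt k$. Since
$|Q|\le3$ on $[-1,1]$, inequality \eqref{two} gives
$\alpha(\frac12)\le2+\frac23\alpha(1)$. Also
$\alpha(1)\le\alpha(\frac12)+2C_1$, so $\alpha(1)\le6+6C_1$. Therefore, with an
absolute constant $C_2$,
\begin{equation}\label{polygrowth}
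|Q(z)|\le C_2(1+|z|)^{C_2},\qquad |z|\le\sqrt k.
\end{equation}

If the theorem failed for some $\delta$, there would be pairs $(P_k,Q_k)$
satisfying \eqref{close}, \eqref{polygrowth} and $d(P_k)\ge\delta$ for
arbitrarily large $k$. By the theorems of Montel and Liouville, a subsequence of
$Q_k$ converges locally uniformly to a polynomial $Q_\infty$. Along it,
$\phi_{P_k}\to e^{Q_\infty}$ on $[-1,1]$. The limit is continuous at $0$, so
these laws are tight. Let $P_\infty$ be a weak limit point. Its characteristic
function agrees near $0$ with the entire function $e^{Q_\infty}$, and hence
agrees with it on $\RR$ \cite[Chapter 7]{Luk}. By the theorem of Marcinkiewicz,
$P_\infty$ is normal. This contradicts $d(P_k)\ge\delta$.
\end{proof}

\section{Error bound for the estimator}

In this section we deduce Theorem \ref{thm:upper}. We apply Theorem
\ref{thm:stab} to the empirical law of the residuals, which is why no moments of
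$\eta$ are needed.

We may assume $\eps\ge1/n$. Otherwise we replace $\eps$ by $1/n$ and $\eps'$ by
$1$, which enlarges the class, preserves \eqref{standing} and at most doubles
$\Phi_b$. Let $\rho$ be the power of two with $1/(6\eps)<\rho\le1/(3\eps)$.
Throughout, $n$ is large in terms of $\delta,L,\gamma$.

\begin{lemma}\label{lem:truth}
For every admissible model there is a polynomial $h^*$ of degree at most
$\lceil\log n\rceil$ with $\bE J_\rho(\theta,h^*)\le170$.
\end{lemma}

\begin{proof}
We have $\|U\|_s\le\eps$ and $\|V\|_s\le2\eps'\le2$. Define
$$u(z)=\sum_{j\le s-1}\frac{(\ri z)^j}{j!}\bE U^j,\qquad
v(z)=\sum_{j\le s-2}\frac{(\ri z)^j}{j!}\bE[VU^j],$$
with the full series if $s=\infty$. By H\"older's inequality,
$|u-1|\le e^{1/3}-1$ and $|v|\le2e^{1/3}$ on $\DD_\rho$. So $h=v/u$ is
holomorphic near $\DD_\rho$ and bounded by $5$ on it. For $x\in[-1,1]$, Taylor's
formula gives
$$|\bE e^{\ri xU}-u(x)|\le\eps^s,\qquad
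|\bE[Ve^{\ri xU}]-v(x)|\le2\eps'\eps^{s-1}.$$
By \eqref{factor} and \eqref{standing},
$|\bE[(W-\theta R-h(x))e^{\ri xR}]|\le7n^{-1/2}$.

Let $h^*$ be the Taylor polynomial of $h$ of degree $\lceil\log n\rceil$.
Parseval's identity gives $\sum_j\rho^{2j}|h_j|^2\le25$. In particular
$|h-h^*|\le n^{-1/2}$ on $[-1,1]$. The variable
$$(W-\theta R-h^*(x))e^{\ri xR}=(V+\xi-h^*(x))e^{\ri xR}$$
thus has $L^2$ norm at most $9$ and mean of modulus at most $8n^{-1/2}$. Hence
$\bE J_\rho(\theta,h^*)\le81+64+25$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $B=\sqrt{340/\gamma}$. By Markov's inequality, $J_\rho(\theta,h^*)\le B^2$
with probability at least $1-\gamma/2$. On this event $\hat\rho\ge\rho$, and so
$$J_\rho(\hat\theta,\hat h)\le J_{\hat\rho}(\hat\theta,\hat h)\le B^2.$$
Let $P_n$ be the empirical law of $R_1,\dots,R_n$ and $\phi_n$ its
characteristic function. We have $\bP(|U|>\sqrt\eps)\le\eps\le1/\log n$.
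Together with the Dvoretzky--Kiefer--Wolfowitz inequality, this shows that with
probability at least $1-\gamma/2$,
$$d(P_n)\ge\delta/2,\qquad P_n([-L-1,L+1])\ge0.7.$$
We work on the intersection of the two events. With $r_0=1/(15L+15)$ we then
have $|\phi_n-1|\le\frac23$ on $[-r_0,r_0]$. On that interval
$|\phi_n|\ge\frac13$, and the principal logarithm satisfies
$|\log\phi_n|\le\log3$.

Let $b=2b_0$, and let $j$ attain the minimum in $\Phi_b(n,\eps)$. Since
$\Phi_b\le1$, we have $j\le(\log\log n)^2$. Put
$$k=\max\{4j,\ k_0(r_0\delta/2)\},\qquad \tau=\exp(-e^{b_0\sqrt k}).$$
For large $n$ we have $6k^3\le4Bk^3\le\sqrt{\log n}\le\eps^{-1/2}$. We claim
that $t=\hat\theta-\theta$ satisfies
\begin{equation}\label{claim}
|t|<\eps^j+\frac{24B}{\tau\sqrt n}.
\end{equation}
The right side is at most $C\Phi_b(n,\eps)$, so the claim proves the theorem.

Suppose that \eqref{claim} fails, and let
$F=(\hat h-h^*)/(\ri t)=\sum_mF_mz^m$. Note that
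$\frac1n\sum_iR_ie^{\ri xR_i}=-\ri\phi_n'(x)$. The two bounds on $J_\rho$, with
the triangle and Cauchy--Schwarz inequalities, give
$$\int_{-1}^1|\phi_n'-F\phi_n|\,dx\le\frac{4B}{|t|\sqrt n}\le\frac\tau6,\qquad
|F_m|\le2B\eps^{-j}\rho^{-m}.$$
Define $Q(z)=\int_0^{r_0z}F(w)\,dw$. Dividing by $\phi_n$ and integrating, we
find $|\log\phi_n(r_0x)-Q(x)|\le\tau/2$ for $x\in[-1,1]$. On this interval,
therefore,
$$|Q(x)|\le3,\qquad |\phi_n(r_0x)-e^{Q(x)}|\le\tau.$$
Since $k^3/\rho\le\sqrt\eps\le\frac12$, the terms of $Q$ of degree larger than
$k$ have, on $\DD_{k^3}$, total modulus at most
$$2B\eps^{-j}k^3\sum_{m\ge k}(k^3/\rho)^m\le4Bk^3\eps^{k/2-j}\le1.$$
Finally, $\phi_n(r_0\,\cdot)$ is the characteristic function of the empirical
law of the $r_0R_i$. The distance of that law from the normal family is at least
$r_0d(P_n)\ge r_0\delta/2$. This contradicts Theorem \ref{thm:stab}.
\end{proof}

\section{Non-Gaussian laws with almost polynomial exponent}

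Here we construct the laws used in Theorems \ref{thm:lower} and
\ref{thm:sharp}. The characteristic function of $P_0$ is $e^{Q_0}$ with
$Q_0(z)=-z^2/2+\cos z-1$. We truncate this series and add a monomial which is
negligible at low frequencies and strongly negative at high ones. We then show
that the inverse Fourier transform stays positive on an exponentially long
interval. Positivity is proved by the saddle point method, as is common in the
theory of decomposition of laws \cite{LO}.

\begin{proposition}\label{prop:law}
There is an absolute constant $\ell_0$ with the following property. For every
integer $\ell\ge\ell_0$, put
$$k=300\ell^2,\qquad t_0=e^\ell/2,\qquad \tau_\ell=\exp(-e^\ell/6).$$
There are an even $C^k$ probability density $\bar p\le2p_0$, positive exactly on
$(-t_0,t_0)$, whose law is in $\calN(\delta_0,3)$, and an operator
$\calD=\sum_{j=1}^{k-1}c_j(d/dt)^j$ with real coefficients and
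$\sum_j|c_j|\le3$, such that
\begin{equation}\label{stein}
\int_{-t_0}^{t_0}\frac{\big(t\bar p(t)-\calD\bar p(t)\big)^2}{\bar p(t)}\,dt
\le\tau_\ell^2.
\end{equation}
\end{proposition}

\begin{proof}
All estimates are for large $\ell$, and $c,C$ denote positive absolute
constants. Let $Q_1$ be the Taylor polynomial of $Q_0$ of degree $k$, and put
\begin{equation}\label{Qdef}
Q(z)=Q_1(z)-\Big(\frac z{30\ell^2}\Big)^{2\ell},\qquad \Xi=90\ell^2.
\end{equation}
Consider the rectangle $|\re z|\le\Xi$, $|\im z|\le\ell$, and write $x=\re z$.
In it $|z|\le91\ell^2$, so
$|Q_1-Q_0|\le\sum_{j>k}(91e/300)^j\le e^{-4\ell}$. If $|x|\le2\ell^2$, the last
term of $Q$ has modulus at most $10^{-2\ell}$. If $|x|\ge2\ell^2$, the argument
of $z^{2\ell}$ lies in $[-1,1]$, so $\re z^{2\ell}\ge x^{2\ell}/2$. In the
rectangle we therefore have
\begin{equation}\label{three}
\begin{array}{ll}
|Q-Q_0|\le2e^{-4\ell}&\quad\hbox{if }|x|\le2\ell^2,\\[2pt]
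\re(Q-Q_0)\le1&\quad\hbox{everywhere},\\[2pt]
\re(Q-Q_0)\le1-9^\ell/2\le-e^{2\ell}&\quad\hbox{if }|x|=\Xi.
\end{array}
\end{equation}

Define the real, even and smooth function
$$p(t)=\frac1{2\pi}\int_{-\Xi}^{\Xi}e^{Q(z)-\ri tz}\,dz,$$
and define $c_j$ by $\sum_jc_j(-\ri z)^j=-\ri Q'(z)$. Since $Q'$ is odd and
real, the $c_j$ are its coefficients up to sign. They are real and
$\sum_j|c_j|\le3$. The function $\calD p-tp$ is the integral of an exact
derivative, so
\begin{equation}\label{ode}
|tp(t)-\calD p(t)|=\frac1{2\pi}\Big|\big[e^{Q(z)-\ri tz}\big]_{-\Xi}^{\Xi}\Big|
\le\exp(-e^{2\ell}).
\end{equation}

Next we compare $p$ with $p_0$ at a point $0\le t\le t_0$. Let
$K(y)=y^2/2+\cosh y-1$ be the cumulant generating function of $P_0$. Choose
$y\in[0,\ell]$ with $K'(y)=y+\sinh y=t$, and put
$$w=e^{K(y)-ty}\ge\exp(-\ell e^\ell/2).$$
By exponential tilting, $p_0(t)/w$ is the density at $t$ of $y+G+N'_+-N'_-$,
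where the $N'_\pm$ are now Poisson with means $e^{\pm y}/2$. By Stirling's
formula, the event $N'_+=\lfloor e^y/2\rfloor$, $N'_-=0$ has probability at
least $ce^{-y/2}$. On it, $|t-y-N'_++N'_-|\le1$. Hence
\begin{equation}\label{p0lower}
p_0(t)\ge ce^{-\ell/2}w\ge\exp(-\ell e^\ell).
\end{equation}

Move the path of integration for $p$ to the line $\im z=-y$, and do the same in
the inversion formula for $p_0$. On this line
$|e^{Q_0(z)-\ri tz}|\le we^{-x^2/2}$. For $p$ there are also two vertical sides
$z=\pm\Xi-\ri v$, $0\le v\le y$. There $K(v)\le tv$, so by \eqref{three} the
integrand has modulus at most $\exp(-e^{2\ell})$. It follows that
$$|p(t)-p_0(t)|\le Cwe^{-4\ell}+Cw\int_{|x|>2\ell^2}e^{-x^2/2}dx
+\ell\exp(-e^{2\ell})\le C'we^{-4\ell}.$$
Since $|z|\le k$ on the path, we also have $|p^{(j)}(t)|\le Ck^jw$ for all
$j\ge0$. By \eqref{p0lower} and symmetry,
\begin{equation}\label{compare}
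|p-p_0|\le e^{-\ell}p_0,\qquad |p^{(j)}|\le k^je^\ell p_0
\qquad\hbox{on }[-t_0,t_0].
\end{equation}

It remains to cut off $p$. For $|t|\le t_0$ let $\chi(t)=(1-u^{2k})^{2k}$ with
$u=\max\{|t|-t_0+1,0\}$, and let $\chi=0$ elsewhere. This is a $C^k$ function.
By induction on $j\le k$, the $j$th derivative of $(1-u^{2k})^{2k}$ equals
$(1-u^{2k})^{2k-j}$ times a polynomial of degree at most $2kj$ whose
coefficients have absolute sum at most $(8k^2)^j$. So
$|\chi^{(j)}|\le(8k^2)^j\sqrt\chi$. By \eqref{compare} and Leibniz's rule,
$$|(\chi p)^{(j)}|\le(9k^2)^je^\ell\sqrt\chi\,p_0,\qquad j\le k.$$
Thus $(t\chi p-\calD(\chi p))^2/(\chi p)\le e^{\ell^3}p_0$ for
$t_0-1\le|t|<t_0$. This set has $P_0$-probability at most $2e^{K(1)+1-t_0}$. For
$|t|<t_0-1$ we have $\chi=1$, and we use \eqref{ode} and \eqref{p0lower}.
Altogether,
$$\int_{-t_0}^{t_0}\frac{(t\chi p-\calD(\chi p))^2}{\chi p}\,dt
\le Ce^{\ell^3-t_0}+2e^\ell\exp(\ell e^\ell-2e^{2\ell})\le\frac{\tau_\ell^2}2.$$
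By \eqref{compare}, $\chi p\to p_0$ in $L^1$ as $\ell\to\infty$. So
$\bar p=\chi p/\int\chi p$ satisfies \eqref{stein} and $\bar p\le2p_0$. Finally
$d(P_0)=2\delta_0$, and $P_0([-3,3])\ge\frac79$ because $P_0$ has variance $2$.
Hence the law of $\bar p$ is in $\calN(\delta_0,3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Given $k$, apply Proposition \ref{prop:law} with
$\ell=\lfloor\sqrt{k/300}\rfloor$. Let $P$ have density $\bar p$ and let $Q$ be
given by \eqref{Qdef}. Then $|Q|\le1$ on $[-1,1]$ by \eqref{three}. By
\eqref{stein} and the Cauchy--Schwarz inequality,
$\|t\bar p-\calD\bar p\|_{L^1}\le\tau_\ell$. Taking Fourier transforms gives
$|\phi_P'-Q'\phi_P|\le\tau_\ell$ on $\RR$. Integrating $(\phi_Pe^{-Q})'$, we get
$|\phi_P-e^Q|\le e^2\tau_\ell$ on $[-1,1]$. Since $\sqrt{300}<18$, this is at
most $\exp(-e^{\sqrt k/18})$ for large $k$.
\end{proof}

Inequality \eqref{stein} has a direct meaning for orthogonal moments. Let $\eta$
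have density $\bar p$, and let $\psi$ be a smooth instrument with
$\bE[\eta\psi(\eta)]=1$ and $\bE\psi^{(j)}(\eta)=0$ for $1\le j<k$. Integration
by parts gives $1=\int\psi\,(t\bar p-\calD\bar p)$, and hence
$\bE\psi(\eta)^2\ge\tau_\ell^{-2}$. The next section shows that estimators of
any other kind pay the same price.

\section{Minimax lower bound}

We now prove Theorem \ref{thm:lower} and Corollary \ref{cor}. The regression
errors are randomized over small cells, as in \cite{RTLV,BKW}. Hermite
polynomials also appear in the lower bound of \cite{JMS} for Gaussian noise.

\begin{proposition}\label{prop:lower}
Let $\delta\le\delta_0$, $L\ge3$, and let $n$ exceed an absolute constant. Then
$\MM\ge1/(16\sqrt n)$. Moreover, if $\ell\ge\ell_0$ and
$k=300\ell^2\le1/\eps$, then
$$\MM\ge\frac{\theta_\ell}2,\qquad\hbox{where}\quad
\theta_\ell=\min\Big\{\eps^{4k},\ \frac1{4\tau_\ell\sqrt n}\Big\}.$$
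\end{proposition}

\begin{proof}
We begin with the second bound. Let $\eta$ have the density $\bar p$ of
Proposition \ref{prop:law}. Let $Z$ be an independent centered normal variable
with standard deviation $\eps^2$ and density $\mu$, and put $v=\calD\mu/\mu$.
Since $\bar p*\calD\mu=\calD\bar p*\mu$, the variables $v(Z)$ and
$(\calD\bar p/\bar p)(\eta)$ have the same conditional mean given $\eta+Z$. By
\eqref{stein} and Jensen's inequality,
\begin{equation}\label{hidden}
\big\|\bE(\eta-v(Z)\,|\,\eta+Z)\big\|_2\le\tau_\ell.
\end{equation}

The $j$th Hermite polynomial equals $\bE(x+\ri G)^j$, and $\|G\|_j\le\sqrt j$.
Hence
$$|\mu^{(j)}(Z)/\mu(Z)|\le\eps^{-2j}\big(|Z|/\eps^2+\sqrt j\big)^j.$$
Let $A$ be the event $|Z|\le\eps$. Since $j<k\le1/\eps$, we obtain
\begin{equation}\label{vbound}
\max\big\{\|v(Z)\id_A\|_\infty,\ \|v(Z)\|_4\big\}
\le3(2\eps^{-3})^{k-1}\le\eps^{2-4k}.
\end{equation}
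Also $\bP(A^c)\le2\exp(-\frac12\log^2n)\le n^{-4}$.

Let $X$ be uniform and divide $\cX$ into $N$ cells of equal volume. Draw an
independent copy of $Z$ for each cell. For $\theta\in\{0,\theta_\ell\}$, set on
that cell
$$g=\hat g+Z\id_A,\qquad q=\hat q-\theta v(Z)\id_A.$$
Let $T=g(X)+\eta$ and $Y=\hat q(X)+W$, where $W\in\{-1,1\}$ has conditional mean
$$\bE(W\,|\,X,T)=\theta\big(\eta-v(Z)\id_A\big).$$
This is possible because $\theta|\eta|\le\eps^{4k}t_0\le\frac12$ and
$\theta|v(Z)|\id_A\le\eps^2$. For every value of the cell variables,
$\bE(Y|X,T)=q(X)+\theta\eta$, the outcome noise has variance at most $1$, and
both regression errors are bounded by $\eps$. So each of these models is
admissible.

Average the law of the sample over the cell variables. With probability at least
$1-n^2/N$ the $X_i$ lie in distinct cells, and then each observation has its own
copy of $Z$. The averaged law of $(X_i,R_i,W_i)_{i\le n}$ is therefore within
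total variation distance $n^2/N+n^{-3}$ of the law of $n$ independent copies of
$(X,\eta+Z,W)$. In this triple $X$ is independent of $(\eta,Z,W)$, and
$\bE(W|\eta,Z)=\theta(\eta-v(Z)\id_A)$.

For $\theta=0$ the sign $W$ is fair and independent of $\eta+Z$. For
$\theta=\theta_\ell$ let $m=\bE(W\,|\,\eta+Z)$. The $\chi^2$ divergence between
the two laws of one triple is $\bE m^2$. By \eqref{hidden}, \eqref{vbound} and
H\"older's inequality,
$$\|m\|_2\le\theta_\ell\tau_\ell+\theta_\ell\|v(Z)\|_4\bP(A^c)^{1/4}
\le\frac1{4\sqrt n}+\frac1n.$$
Thus $n\bE m^2\le0.1$, and the two product laws are within total variation
distance $\frac12\sqrt{e^{0.1}-1}<0.2$. For large $N$, the two averaged laws of
the sample are then at distance less than $\frac12$. An estimator with error
less than $\theta_\ell/2$ with probability at least $\frac34$ would force this
distance to be at least $\frac12$. Hence $\MM\ge\theta_\ell/2$.

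For the first bound take $\ell=\ell_0$, $g=\hat g$, $q=\hat q$ and
$\bE(W|X,T)=\theta\eta$, with $\theta\in\{0,1/(8\sqrt n)\}$. Since
$\bE\eta^2\le4$, the $\chi^2$ divergence of one observation is at most
$1/(16n)$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may take $\ell_0\ge6$. Let $\ell\ge\ell_0$ be the least integer with
$\eps^{1200\ell^2}\le1/(4\tau_\ell\sqrt n)$, and put $j=1200\ell^2$. Then
$\ell=O(\log\log n)$, so $300\ell^2\le\log n\le1/\eps$ for large $n$.

If $\ell=\ell_0$, the term of index $j$ in $\Phi_a$ is $O(n^{-1/2})$, and the
first bound of Proposition \ref{prop:lower} suffices. If $\ell>\ell_0$, then
$\theta_\ell=\eps^j$ and, by minimality,
$$4\sqrt n\,\theta_{\ell-1}=\exp(e^{\ell-1}/6)\ge\exp(e^{\ell/2})
\ge\exp(e^{\sqrt j/70}).$$
Hence $\Phi_a(n,\eps)\le\theta_\ell+4\theta_{\ell-1}\le10\,\MM$. Only the larger
of $\theta_\ell$ and $\theta_{\ell-1}$ is needed here, so a single noise law is
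used.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Write $\eps=n^{-1/\kappa}$. For an upper bound on $\Phi_b$ take
$k=\lceil\kappa\rceil$. For a lower bound on $\Phi_a$ note that
$\eps^k\ge n^{-1/4}$ when $k\le\kappa/4$. This gives
$$\sqrt n\,\Phi_b\le1+\exp\big(e^{b\sqrt{\kappa+1}}\big),\qquad
\sqrt n\,\Phi_a\ge\min\big\{n^{1/4},\ \exp\big(e^{a\sqrt\kappa/2}\big)\big\},$$
and (i) and (ii) follow.

For (iii), the choice $k=\lfloor(\log\log n)^2/(4b^2)\rfloor$ gives
$\Phi_b\le\eps^k+n^{-1/4}$ for large $n$. In the other direction, every term of
$\Phi_a$ with $k>(\log\log n)^2/a^2$ exceeds $1$. Hence
$\Phi_a\ge\max\{n^{-1/2},\eps^{(\log\log n)^2/a^2}\}$. Taking logarithms
completes the proof.
\end{proof}

\appendix
\section*{Appendix: Proof of Lemma \ref{lem:trunc}}

Let $\eta$ have law $P$. Write $M=M(r)$, $m=\lceil e^{0.9\ell}\rceil$ and
$u_0=1/(4km)$. Let $u\in[u_0/2,u_0]$ and $1\le j\le m$. With the difference
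operator $\nabla H(x)=H(x+u)-H(x-u)$ we have
$$\bE\Big(\frac{\sin u\eta}u\Big)^{2j}=(2\ri u)^{-2j}\,\nabla^{2j}\phi_P(0).$$
Only points with $|x|\le2mu_0=1/(2k)\le\min\{1,r/2\}$ are involved. The quantity
$(2u)^{-2j}\nabla^{2j}e^Q(0)$ is an average of $(e^Q)^{(2j)}$ over such points.
By Cauchy's estimate its modulus is at most $(2j)!\,(2/r)^{2j}e^M$. By
\eqref{close}, replacing $\phi_P$ by $e^Q$ changes the right side by at most
$$u^{-2j}\exp(-e^\ell)\le r^{-2j}(8k^3m)^{2m}\exp(-e^\ell)\le r^{-2j}.$$
Therefore
$$\bE\Big(\frac{\sin u\eta}u\Big)^{2j}\le2\,(2j)!\,(2/r)^{2j}e^M.$$

Now choose $u$ uniformly from $[u_0/2,u_0]$. We claim that for every real $t$,
$$\Big|\frac{\sin ut}u\Big|\ge\min\{|t|/4,\ km\}$$
with probability at least $\frac12$. This is clear if $u_0|t|\le1$. Otherwise
$u|t|$ is uniform on an interval $[v/2,v]$ with $v>1$, and it suffices that
$|\sin|\ge\frac14$ on half of that interval. The set where $|\sin|<\frac14$ lies
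within $0.26$ of the multiples of $\pi$. It misses the interval if $v\le2.8$,
and has measure at most $0.52\lceil v/(2\pi)\rceil\le v/4$ in it if $v>2.8$.
This proves the claim.

Put $S=\min\{r|\eta|/16,\ m/4\}$. Since $rk\ge1$, we have
$S\le\frac r4\min\{|\eta|/4,km\}$. Averaging over $u$ gives
$$\frac{\bE S^{2j}}{(2j)!}\le4^{1-j}e^M,\qquad 0\le j\le m.$$
The same bound holds for $j>m$, because then
$S^{2j}/(2j)!\le(em/(8j))^{2j}\le4^{-j}$. Summing over $j$, we get
$\bE e^S\le2\,\bE\cosh S\le11e^M$.

Take $I=[-4m/r,4m/r]$. For $\eta\in I$ and $|\im z|\le r/16$ we have
$|e^{\ri z\eta}|\le e^S$, which gives $|\tilde\phi(z)|\le11e^M$. On the real
line,
$$|\tilde\phi-\phi_P|\le\bP(\eta\notin I)\le11e^{M-m/4}.$$
Since $M\le e^{\ell/4}$ and $m\ge e^{0.9\ell}$, this and \eqref{close} give
$|\tilde\phi-e^Q|\le\exp(-e^{0.8\ell})$ on $[-1,1]$ for large $k$. \qed

\end{document}
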